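# Sobolev IPM on Planar Graphs Has No Closed Form and No Equivalent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Sobolev integral probability metric (IPM) of order $1<p<\infty$ for probability measures on a graph. On a tree, it is equivalent to an $\ell^p$ distance between feature vectors, which yields a fast formula and, for $p\le 2$, positive definite kernels. We prove that this fails for every $p\ne2$ on graphs with cycles, already on planar graphs of treewidth three and total length one. For $p<2$, there are such graphs with at most $n$ nodes on which no negative definite kernel separates distances below $r$ from distances above $(\log\log n)^{1/p-1/2-o(1)}r$. For $p>2$, every feature map into $L^p$ can be forced to have distortion $(\log n)^{\Omega(1)}$. Treewidth three is the exact threshold. As a consequence, for each $q\neq 2$ there is a bounded planar domain whose Sobolev space $W^{1,q}$ is not isomorphic to a quotient of $L^q$.

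## 1. Introduction

Documents, point clouds and persistence diagrams are often modelled as probability measures on the nodes of a graph. A learning method may then need distances between millions of pairs of measures. Two properties make a distance convenient at this scale. One is a *closed form*: each measure is mapped once to a feature vector, and distances are $\ell^p$ distances between features. The other is *negative definiteness*, which turns the distance into a positive definite kernel.

Le et al. (2025) obtain both properties for a regularization of the Sobolev IPM, building on Sobolev transport (Le et al., 2022). Their formula is built from shortest paths to a root, so it sees only a tree. This leaves a basic question. Is some other formula, or at least some kernel, equivalent to the Sobolev IPM when the graph has cycles?

There are reasons to expect a positive answer on simple graphs. For $p=2$, the Sobolev IPM is a Hilbert distance on every graph. On $\mathbb R^2$ it is equivalent, for all $1<p<\infty$, to the $L^p$ distance between Bessel potentials. The known obstructions on planar graphs concern only the endpoint $p=1$. In this work, we show that the answer is nevertheless negative.

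**Contribution.** There are three parts.

- For $1<p<2$, we prove that the Sobolev IPM on planar graphs of treewidth three is not uniformly equivalent to any power of any negative definite kernel. The proof rests on a new sampling inequality for characteristic functions.
- We rule out closed forms on this class for every $p\neq2$, even with nonlinear features of arbitrary dimension. This determines which graph families closed under minors and clique-sums have closed forms.
- We derive lower bounds for sliced formulas and for sketches, and transfer the obstruction to a planar domain with Lebesgue measure.

**Organization.** §2 fixes the setting. §3 states the main theorems and the two lemmas behind them, and §4 gives their consequences. Related works are discussed in §5, and §6 concludes. Appendix A contains the proofs, and Appendix B states the known results that they use.

## 2. Preliminaries

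Throughout, $1<p<\infty$, $q=p/(p-1)$ and
$$\alpha:=\left|\tfrac1p-\tfrac12\right|.$$
The letters $c,C$ denote positive constants that depend only on $p$. The same goes for the threshold implicit in "large $n$".

**Graph.** Let $\mathbb G=(V,E)$ be a finite connected graph with edge lengths $w_e>0$ and a root $z_0$. Each edge is an interval, and $\lambda$ is the length measure. We write $\mathcal P(V)$ for the probability measures on the nodes.

**Sobolev IPM.** For $\mu,\nu\in\mathcal P(V)$, let
$$\mathcal S_p(\mu,\nu):=\sup\Big\{\int f\,d(\mu-\nu):\ f(z_0)=0,\ \|f\|_{L^q(\lambda)}^q+\|f'\|_{L^q(\lambda)}^q\le1\Big\}.$$
The critics $f$ are continuous on $\mathbb G$ and absolutely continuous on each edge.

**Dual norm.** Orient the edges arbitrarily, and let $\nabla f(e)$ be the increment of $f:V\to\mathbb R$ along $e$. Put
$$\mathcal E(f):=\sum_{e\in E}c_e|\nabla f(e)|^q,\qquad c_e:=w_e^{1-q}.$$
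Let $Y(\mathbb G)$ be the space of signed measures on $V$ with total mass zero, normed by $\|\xi\|:=\sup\{\xi(f):\mathcal E(f)\le1\}$.

**Lemma 2.1 (Equivalence).** *If $\lambda(\mathbb G)\le1$, then $\frac12\|\mu-\nu\|\le\mathcal S_p(\mu,\nu)\le\|\mu-\nu\|$.*

The proof is in Appendix §A.1.

Any positive *conductances* $c_e$ come from some lengths, and rescaling all lengths multiplies $\|\cdot\|$ by a constant. We may therefore choose conductances freely and normalize to $\lambda(\mathbb G)=1$ afterwards.

**Closed forms and kernels.** A *closed form with distortion $\Delta$* is any map $\Phi$ from $\mathcal P(V)$ into an $L^p$ space such that
$$\mathcal S_p(\mu,\nu)\le\|\Phi(\mu)-\Phi(\nu)\|_p\le\Delta\,\mathcal S_p(\mu,\nu).$$
A symmetric function $\rho$ that vanishes on the diagonal is *negative definite* if $\sum_{i,j}a_ia_j\rho(\mu_i,\mu_j)\le0$ whenever $\sum_ia_i=0$.

**Remark 2.2 (Cycles).** Le et al. (2025) give a closed form whose distortion depends only on $p$ and $\lambda(\mathbb G)$. They assume that every point of $\mathbb G$ has a unique shortest path to the root. This holds only on trees, since an edge outside a shortest-path tree contains a point that is reached equally fast through both of its ends. On other graphs, their formula corresponds to critics that may jump at such points. Our results concern continuous critics, so they do not conflict with that theorem.

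## 3. Lower Bounds for Sobolev IPM

### 3.1. Main Results

**Theorem 3.1 (No equivalent kernel).** *Let $1<p<2$ and*
$$D_n:=c\left(\frac{\log\log n}{\log\log\log n}\right)^{\alpha}.$$
*For every large $n$ there are a planar graph of treewidth three, with at most $n$ nodes and total length one, and a number $r_0>0$, with the following property. For every $0<r\le r_0$ and every negative definite $\rho$ on $\mathcal P(V)$,*
$$\inf_{\mathcal S_p(\mu,\nu)\ge D_nr}\rho(\mu,\nu)\ \le\ 500\sup_{\mathcal S_p(\mu,\nu)\le r}\rho(\mu,\nu).\tag{1}$$
*In particular, if $\mathcal S_p\le\rho^{1/s}\le\Delta\,\mathcal S_p$ for some $s>0$, then $\Delta\ge500^{-1/s}D_n$. Every closed form has distortion at least $D_n/500$.*

The kernel may depend on the graph and on the scale $r$, and it need not be continuous or translation invariant. For example, no positive definite kernel $k$ with $k(\mu,\mu)=1$ is at least $0.999$ on all the near pairs in (1) and at most $0.49$ on all the far pairs. To see this, take $\rho=1-k$.

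**Theorem 3.2 (No closed form for $p>2$).** *Let $2<p<\infty$. For every large $n$ there is a planar graph of treewidth three, with at most $n$ nodes and total length one, on which every closed form has distortion at least $c(\log n)^{\alpha/2}$.*

The proofs are in Appendix §A.4 and §A.5.

### 3.2. Bridged Diamond Graphs

**Construction.** Fix integers $K\ge2$, $N\ge1$ and a number $\tau>0$. Consider words $\omega$ of length at most $N$ over the alphabet $\{1,\dots,K\}\times\{\pm1\}$. Each word receives a pair of nodes $(s_\omega,t_\omega)$, starting from two nodes $s_\emptyset,t_\emptyset$.

- If $\omega$ has length less than $N$, create new nodes $v_{\omega,1},\dots,v_{\omega,K}$ and join consecutive ones by edges, called *bridges*. The word $\omega(i,+1)$ receives $(s_\omega,v_{\omega,i})$, and $\omega(i,-1)$ receives $(v_{\omega,i},t_\omega)$.
- If $\omega$ has length $N$, join $s_\omega$ to $t_\omega$ by a *main edge*.

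A main edge has conductance $(\tau/K)^q\,2^{Nq}(2K)^{-N}$. A bridge created by a word of length $d-1$ has conductance $K^{-1}2^{dq}(2K)^{1-d}$. We call this graph $\mathbb G(K,N,\tau)$. For $K=2$ it is a recursively nested Wheatstone bridge.

**Lemma 3.3 (Two ways to route).** *The graph $\mathbb G(K,N,\tau)$ is planar, has treewidth three, and has at most $(2K)^N$ nodes. It carries signed measures $\xi_{d,k}$ of mass zero, for $1\le d\le N$ and $1\le k<K$, with the following properties.*

*(a) For each $k$ and $a\in\mathbb R^N$,*
$$\Big\|\sum_da_d\,\xi_{d,k}\Big\|\le\min\Big(\|a\|_p,\ C\frac k\tau\|a\|_2\Big).$$

*(b) If $|a_d|\ge1$ for at least $m$ indices $d$, then*
$$\Big\|\sum_da_d\,\xi_{d,k}\Big\|\ge c\min\Big(m^{1/p},\ \frac k\tau m^{1/2}\Big).$$

*(c) If $p\le2$, then $\big\|\sum_kb_k\,\xi_{d,k}\big\|\le\|b\|_2$ for each $d$ and $b\in\mathbb R^{K-1}$.*

The proof is in Appendix §A.2.

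The measure $\xi_{d,k}$ oscillates with frequency $k$ along the bridges of depth $d$. Its mass can be moved along the bridges, where costs at different depths add in $\ell^p$. It can also be moved through the main edges, where the price is about $k/\tau$ times as large but different depths add in $\ell^2$. For $p<2$ and $\tau=1$, the second route becomes cheaper once about $k^{1/\alpha}$ depths are active. Each frequency thus has its own crossover point.

### 3.3. A Sampling Inequality

The next lemma says that a kernel must pay separately for each crossover point.

Let $E_{d,j}$ be the standard basis of $\mathbb R^{N\times L}$. Let $d_1,d_2,\dots$ be uniform in $\{1,\dots,N\}$, and let $\zeta_1,\zeta_2,\dots$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. All these variables are independent. Define random integer matrices
$$A_{j,m}:=\sum_{i=1}^m\zeta_iE_{d_i,j},\qquad A_*:=\sum_{j=1}^L\zeta_jE_{d_1,j}.$$
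The first samples $m$ entries of column $j$, and the second samples one row. For such a random matrix $A$ and $x\in\mathbb R^{N\times L}$, put $\chi(A,x):=1-\mathbb E\cos\langle A,x\rangle$.

**Lemma 3.4 (Sampling inequality).** *For every $x$, all these values $\chi(A,x)$ lie in $[0,1]$. For integers $1\le m_1<\dots<m_{L+1}$,*
$$\sum_{j=1}^L\left[\frac{\chi(A_{j,m_j},x)}{m_j}-\frac{\chi(A_{j,m_{j+1}},x)}{m_{j+1}}\right]\le\chi(A_*,x),\tag{2}$$
*and every term of the sum is nonnegative.*

The proof is in Appendix §A.3.

To see how the two lemmas conflict, let the columns stand for $L$ frequencies with crossover points $m_1,\dots,m_L$. If $\chi$ behaved like the $p$-th power of the norm, each term on the left of (2) would be of order one, by (a) and (b). By (c), the right side would be only of order $L^{p/2}$.

## 4. Consequences of the Lower Bounds

### 4.1. The Exact Threshold

The following upper bound is included to locate the threshold. It adapts the rescaling used on trees by Jiang and Luli (2026) and Yang et al. (2026), and we claim no novelty for it.

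**Proposition 4.1 (Treewidth two).** *If $\mathbb G$ has no $K_4$ minor and $\lambda(\mathbb G)\le1$, then it has a closed form with distortion at most $C$.*

**Corollary 4.2 (Dichotomy).** *Let $p\ne2$. Let $\mathcal F$ be a family of graphs closed under minors and under gluing along cliques of at most three nodes. Consider its connected members with all edge lengths of total at most one. The following are equivalent:*

1. *they have closed forms of uniformly bounded distortion;*
2. *$K_4\notin\mathcal F$.*

*For $p<2$, these conditions hold exactly when $\mathcal S_p$ is uniformly equivalent to a negative definite metric.*

The proofs are in Appendix §A.6. In particular, graphs of treewidth at most $t$ have such closed forms exactly when $t\le2$, and $K_h$-minor-free graphs exactly when $h\le4$.

### 4.2. Sliced Formulas, Sketches and Domains

**Sliced formulas.** A *flow* for $\xi\in Y(\mathbb G)$ is a vector $F\in\mathbb R^E$ with $\xi(f)=\sum_eF_e\nabla f(e)$ for all $f$. Its *cost* is $(\sum_ew_e|F_e|^p)^{1/p}$, which is at least $\|\xi\|$ by Hölder's inequality. Sobolev transport is the cost of a flow that depends linearly on $\mu-\nu$. For formulas of this kind, the stronger rate holds on both sides of $p=2$.

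**Proposition 4.3 (Linear flows).** *Let $p\neq2$. For every large $n$ there is a planar graph of treewidth three with at most $n$ nodes on which the following holds. If a linear map assigns to each $\xi$ a flow of cost at most $\Delta\|\xi\|$, then $\Delta\ge c(\log n)^{\alpha/2}$.*

The proof is in Appendix §A.7. By convexity, an average of costs dominates the cost of the averaged flow. The bound therefore also covers averages over roots, over spanning trees, or over electrical flows.

**Sketches.** A sketch with $b$ bits and approximation $\Delta$ is a random map into $\{0,1\}^b$ from whose values at $\xi$ and $\xi'$ one can distinguish $\|\xi-\xi'\|\le1$ from $\|\xi-\xi'\|>\Delta$ with probability $0.9$.

**Corollary 4.4 (Sketching).** *For $p<2$ and the graphs of Theorem 3.1, every sketch of $Y(\mathbb G)$ satisfies $b\Delta\ge cD_n$.*

**Planar domains.** On an open set $\Omega\subset\mathbb R^2$, the Sobolev IPM uses the unit ball of the usual space $W^{1,q}(\Omega)$.

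**Corollary 4.5 (Lebesgue measure).** *For each $p\neq2$ there is a bounded connected open set $\Omega\subset\mathbb R^2$ such that $W^{1,q}(\Omega)$ is not isomorphic to a quotient of any $L^q$ space. If $p<2$, the Sobolev IPM between bounded densities on $\Omega$ is not equivalent to a power of any negative definite kernel.*

Both corollaries are proved in Appendix §A.8.

## 5. Related Works

Naor and Schechtman (2007) show that the $1$-Wasserstein distance on the planar grid does not embed into $L^1$ with bounded distortion. Baudier et al. (2023) prove this for diamond graphs, and Gartland and Ostrovskii (2026) obtain the sharp order $\log n$ in both cases. These results are the case $p=1$ of our problem and are the closest earlier lower bounds. Their examples give no obstruction for $p>1$: diamond graphs are covered by Proposition 4.1, and Riesz transforms are bounded on the uniform grid. We know of no earlier unbounded lower bound on planar graphs for any $1<p<\infty$.

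Jiang and Luli (2026) and Yang et al. (2026) construct uniformly bounded linear Sobolev extension operators on all weighted trees, answering a question of Fefferman and Klartag (2023). Englert and Räcke (2009) construct oblivious $\ell^p$ routings with logarithmic loss on general graphs. Two preprints of OpenAI (2026) embed the shortest-path metrics of planar and bounded-treewidth graphs into $L^1$ with constant distortion. Theorem 3.1 shows that the Sobolev IPM over the same graphs behaves differently.

Several of our tools have known sources. The bridges generalize the diagonals of the diamond graph used by Lee and Naor (2004), and Haar expansions on diamond graphs appear in Dilworth et al. (2020). Norms that mix $\ell^p$ and $\ell^2$ go back to Rosenthal (1970), whose work on uncomplemented subspaces also underlies Proposition 4.3. Theorem 3.2 uses the $X_p$ inequality of Johnson et al. (1979). Averaging a kernel over translations is due to Aharoni et al. (1985). Passing to an $\ell^p$-sum in order to exclude bounded kernels is an idea of Kalton (1985); see also Andoni et al. (2018). The new ingredients are Lemma 3.4 and the planar construction that violates it.

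## 6. Conclusion

For $p\neq2$, closed forms of bounded distortion for the Sobolev IPM exist at treewidth two and fail at treewidth three, even in the plane. For $p<2$, the same threshold governs kernels of every kind. These results limit representations, not computation: a single distance can still be found by convex optimization.

We do not prove matching upper bounds, and the rate in Theorem 3.1 is very slow. It would be useful to know whether, for $p<2$, planar graphs admit kernels with distortion polynomial in $\log\log n$.

## Appendix A. Proofs

Labels (B1)–(B8) refer to Appendix B. The letters $\varepsilon_d$ denote independent uniform signs.

### A.1. Proof for Lemma 2.1

Hölder's inequality gives $c_e|\nabla f(e)|^q\le\int_e|f'|^q\,d\lambda$, with equality if $f$ is affine on $e$. This proves the upper bound.

If $f(z_0)=0$ and $\lambda(\mathbb G)\le1$, then $\|f\|_q\le\|f\|_\infty\le\|f'\|_1\le\|f'\|_q$. Hence, if $f$ is also edgewise affine with $\mathcal E(f)\le1$, then $f/2$ is an admissible critic. This proves the lower bound. ∎

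### A.2. Proof for Lemma 3.3

**The graph.** Let $H$ consist of an edge $st$ and a path $v_1,\dots,v_K$, with each $v_i$ joined to both $s$ and $t$. It is planar. It is a chain of copies of $K_4$ on the sets $\{s,t,v_i,v_{i+1}\}$, glued along triangles, so it has treewidth three.

Our graph is a subgraph of a graph obtained by successively gluing copies of $H$ along single edges, one copy for each word of length less than $N$. Gluing along an edge or a node preserves planarity and the bound on treewidth. For $N\ge2$ the graph has a $K_4$ minor; for $N=1$, which we never use, "treewidth three" should be read as "at most three". The number of nodes is $2+K\sum_{d<N}(2K)^d\le(2K)^N$.

**The energy.** Let $(i_1,\sigma_1)\cdots(i_N,\sigma_N)$ be a uniformly random word, with prefixes $\omega_0,\dots,\omega_N$. For $f:V\to\mathbb R$, put
$$M_d:=2^d\big(f(t_{\omega_d})-f(s_{\omega_d})\big),\qquad u_d(i):=2^d\Big(f(v_{\omega_{d-1},i})-\frac{f(s_{\omega_{d-1}})+f(t_{\omega_{d-1}})}2\Big).$$
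By construction, $M_d=M_{d-1}+\sigma_du_d(i_d)$. The function $u_d$ depends only on $\omega_{d-1}$, so $(M_d)$ is a martingale. Our choice of conductances gives $\mathcal E=\mathcal E_1+\mathcal E_2$, where the main edges and the bridges contribute
$$\mathcal E_1(f)=\Big(\frac\tau K\Big)^q\mathbb E|M_N|^q,\qquad\mathcal E_2(f)=\sum_{d=1}^N\mathbb E\,\frac1K\sum_{i=1}^{K-1}|u_d(i)-u_d(i+1)|^q.$$

**The measures.** For $1\le k<K$, let
$$\psi_k(i):=\sin\frac{\pi ki}K,\qquad\varphi_k(i):=\cos\frac{\pi k(i-\frac12)}K,\qquad\theta_k:=2\sin\frac{\pi k}{2K}\in\Big[\frac{2k}K,\frac{\pi k}K\Big].$$
Then $\psi_k(0)=\psi_k(K)=0$, and
$$\psi_k(i)-\psi_k(i-1)=\theta_k\varphi_k(i),\qquad\varphi_k(i)-\varphi_k(i+1)=\theta_k\psi_k(i),\qquad\frac1K\sum_{i=1}^{K-1}\psi_k(i)\psi_l(i)=\frac{\delta_{kl}}2.$$
Define a linear functional that vanishes on constants by
$$\xi_{d,k}(f):=\mathbb E\,\frac1K\sum_{i=1}^{K-1}\psi_k(i)\big(u_d(i)-u_d(i+1)\big).\tag{3}$$
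Summation by parts, followed by the martingale property, gives
$$\xi_{d,k}(f)=\theta_k\,\mathbb E\big[\varphi_k(i_d)u_d(i_d)\big]=\theta_k\,\mathbb E\big[\sigma_d\varphi_k(i_d)M_N\big].\tag{4}$$

**Part (a).** Let $\xi=\sum_da_d\xi_{d,k}$. By (3), Hölder's inequality and $|\psi_k|\le1$, we have $|\xi(f)|\le\|a\|_p\,\mathcal E_2(f)^{1/q}$. By (4) and (B1), applied conditionally on the $i_d$,
$$|\xi(f)|\le\theta_k\Big\|\sum_da_d\sigma_d\varphi_k(i_d)\Big\|_{L^p}\|M_N\|_{L^q}\le C\frac k\tau\|a\|_2\,\mathcal E_1(f)^{1/q}.$$

**Part (b).** For $b\in\mathbb R^N$, define $f_b$ depth by depth. Set $f_b(s_\emptyset)=f_b(t_\emptyset)=0$, and require $u_d=b_d\varphi_k/\theta_k$ for every word. Then $f_b$ is linear in $b$, and
$$u_d(i)-u_d(i+1)=b_d\psi_k(i),\qquad M_N=\theta_k^{-1}\sum_db_d\sigma_d\varphi_k(i_d).$$
Using (3) and (B1), we get
$$\xi_{d,k}(f_b)=\frac{b_d}2,\qquad\mathcal E_1(f_b)^{1/q}\le C\frac\tau k\|b\|_2,\qquad\mathcal E_2(f_b)^{1/q}\le\|b\|_q.\tag{5}$$
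We may assume that $m$ is an integer. Take $b_d=\operatorname{sign}a_d$ on $m$ indices with $|a_d|\ge1$, and $b_d=0$ elsewhere. Then
$$\|\xi\|\ge\frac{m/2}{C(\tau/k)m^{1/2}+m^{1/q}},$$
which gives (b).

**Part (c).** By (3) and Hölder's inequality, the norm is at most $\big(\frac1K\sum_i|\sum_kb_k\psi_k(i)|^p\big)^{1/p}$. For $p\le2$, this is at most the corresponding quadratic mean, which equals $\|b\|_2/\sqrt2$. ∎

### A.3. Proof for Lemma 3.4

We have $\mathbb Ee^{\mathrm i\zeta_1t}=\cos^2(t/2)\in[0,1]$. Put
$$y_j:=1-\frac1N\sum_d\cos^2\frac{x_{dj}}2,\qquad y_*:=1-\frac1N\sum_d\prod_{j=1}^L\cos^2\frac{x_{dj}}2.$$
Then $0\le y_j\le y_*\le1$. By independence, $\chi(A_*,x)=y_*$ and
$$\frac{\chi(A_{j,m},x)}m=\frac{1-(1-y_j)^m}m=\int_0^{y_j}(1-t)^{m-1}\,dt.$$
The $j$-th term of (2) is therefore
$$\int_0^{y_j}\big[(1-t)^{m_j-1}-(1-t)^{m_{j+1}-1}\big]\,dt.$$
The integrand is nonnegative on $[0,1]$. So the term is nonnegative, and it does not decrease when $y_j$ is replaced by $y_*$. After this replacement, the sum telescopes to at most $\int_0^{y_*}(1-t)^{m_1-1}dt\le y_*$. ∎

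### A.4. Proof for Theorem 3.1

Note that $\alpha p=1-p/2$. Put $\eta:=1/100$.

**Step 1: parameters.** Let $L$ be a large integer, and set
$$m_j:=L^j,\qquad k_j:=\lceil m_j^\alpha\rceil,\qquad K:=k_L+1,\qquad N:=L^{2L},\qquad\tau:=1.$$
The frequencies $k_1,\dots,k_L$ are distinct once $L^\alpha\ge2$. For $a\in\mathbb R^{N\times L}$, write $\|a\|$ for the norm of $\sum_{d,j}a_{dj}\xi_{d,k_j}$ on $\mathbb G(K,N,1)$.

There are constants $c_1\le1\le C_1$, depending only on $p$, such that for $1\le j\le L$,
$$\mathbb P\big(\|A_{j,m_j}\|^p\ge c_1m_j\big)\ge\tfrac14,\tag{6}$$
$$\mathbb E\|A_{j,m_{j+1}}\|^p\le C_1m_{j+1}L^{-\alpha p},\qquad\mathbb E\|A_*\|^p\le L^{1-\alpha p}.\tag{7}$$

For (6), the indices $d_1,\dots,d_{m_j}$ are distinct with probability at least $1-m_j^2/(2N)\ge\frac12$. Independently, at least half of $\zeta_1,\dots,\zeta_{m_j}$ are nonzero with probability at least $\frac12$. On both events, apply Lemma 3.3(b) and use $k_jm_j^{1/2}\ge m_j^{1/p}$.

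For (7), the expected sum of the squared entries of $A_{j,m}$ is $m/2$. Lemma 3.3(a) and Jensen's inequality bound the first expectation by
$$Ck_j^pm_{j+1}^{p/2}\le C_1m_j^{\alpha p}m_{j+1}^{1-\alpha p}=C_1m_{j+1}L^{-\alpha p}.$$
The second bound follows from Lemma 3.3(c).

Now define $W$, $T$ and $D$ by
$$W:=m_{L+1},\qquad T:=\lceil8W/c_1\rceil,\qquad D^p:=\frac{\eta c_1}{32(C_1+2)}L^{\alpha p}.$$
For large $L$, we have $1\le D^p\le L$.

Let $\mathbb G$ consist of $T$ copies of $\mathbb G(K,N,1)$ glued at $s_\emptyset$. It is planar and has treewidth three. Its energy is the sum of the energies of the copies, so $Y(\mathbb G)$ is the $\ell^p$-sum of their spaces. Each $a=(a^1,\dots,a^T)$ in the lattice $\Gamma:=(\mathbb Z^{N\times L})^T$ thus defines $\xi_a\in Y(\mathbb G)$, whose norm $\|a\|$ satisfies
$$\|a\|^p=\sum_{\ell=1}^T\|a^\ell\|^p.$$

Call a negative definite $\rho$ on a subset of $\Gamma$ *separating* if
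$$\rho(a,a')\le1\ \text{ when }\|a-a'\|^p\le W,\qquad\rho(a,a')\ge500\ \text{ when }\|a-a'\|^p\ge D^pW.$$
We claim that some finite box in $\Gamma$ carries no separating kernel. In Steps 2–4, suppose that every box carries one.

**Step 2: averaging over translations.** Let $B$ be a cube centered at $0$, with a separating kernel $\rho$. By (B4), $e^{-\eta\rho(a,a')}=\langle h_a,h_{a'}\rangle$ for some unit vectors $h_a$ in a Hilbert space. Put $h_a=0$ for $a\notin B$, and define
$$\kappa_B(a):=\frac1{|B|}\sum_{z\in\Gamma}\langle h_{z+a},h_z\rangle\in[0,1].$$
This function is positive definite on $\Gamma$, because $\kappa_B(a-a')=|B|^{-1}\sum_z\langle h_{z+a},h_{z+a'}\rangle$.

As $B$ grows, the fraction of $z\in B$ with $z+a\in B$ tends to one for each fixed $a$. Take a pointwise limit $\kappa$ along a subsequence. Since $e^{-\eta}\ge1-\eta$ and $e^{-5}\le\eta$,
$$\kappa(a)\ge1-\eta\ \text{ if }\|a\|^p\le W,\qquad\kappa(a)\le\eta\ \text{ if }\|a\|^p\ge D^pW.\tag{8}$$
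Also $0\le\kappa\le1=\kappa(0)$. By (B5), there is a random vector $x=(x^1,\dots,x^T)$ with $\kappa(a)=\mathbb E_x\cos\langle a,x\rangle$.

**Step 3: from one scale to all scales.** Let $A$ be one of the random matrices in (6) or (7), and put
$$\Lambda(A):=\frac1T\sum_{\ell=1}^T\chi(A,x^\ell).$$
This is a function of $x$. For $0<\beta\le T$, let $Z\in\Gamma$ be independent of $x$ and have independent blocks. Each block is a copy of $A$ with probability $\beta/T$, and is zero otherwise. The blocks are symmetric, so
$$\mathbb E\kappa(Z)=\mathbb E_x\prod_{\ell=1}^T\Big(1-\frac\beta T\chi(A,x^\ell)\Big).$$
Each factor lies in $[0,1]$. Hence
$$\mathbb E_x\max\big(0,1-\beta\Lambda(A)\big)\le\mathbb E\kappa(Z)\le\mathbb E_xe^{-\beta\Lambda(A)}.\tag{9}$$

*Upper estimates.* Suppose that $\mathbb E\|A\|^p\le U$, where $U\ge1$. Take $\beta=\eta W/U\le T$. Then $\mathbb E\|Z\|^p\le\eta W$, so $\|Z\|^p\le W$ with probability at least $1-\eta$. By (8), $\mathbb E\kappa(Z)\ge1-2\eta$. The right side of (9) now gives
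$$\mathbb P_x\Big(\Lambda(A)>\frac U{\eta W}\Big)\le\frac{2\eta}{1-e^{-1}}\le4\eta.\tag{10}$$

*Lower estimates.* Let $A=A_{j,m_j}$ and $\beta=8D^pW/(c_1m_j)$. Then $8L\le\beta\le T$. By (6), the number of blocks with $\|Z^\ell\|^p\ge c_1m_j$ is binomial with mean at least $\beta/4$. By Chebyshev's inequality, it is below $\beta/8$ with probability at most $16/\beta$, which is at most $\eta$ for large $L$.

Thus $\|Z\|^p\ge D^pW$ with probability at least $1-\eta$, and (8) gives $\mathbb E\kappa(Z)\le2\eta$. By the left side of (9), $\beta\Lambda(A)<\frac12$ has probability at most $4\eta$. That is,
$$\mathbb P_x\Big(\frac{\Lambda(A_{j,m_j})}{m_j}<\frac{c_1}{16D^pW}\Big)\le4\eta.\tag{11}$$

**Step 4: the contradiction.** Call an index $j$ *good for $x$* if
$$\frac{\Lambda(A_{j,m_j})}{m_j}\ge\frac{c_1}{16D^pW}\qquad\text{and}\qquad\frac{\Lambda(A_{j,m_{j+1}})}{m_{j+1}}\le\frac{C_1L^{-\alpha p}}{\eta W}.$$
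By (7), (10) and (11), each $j$ fails to be good with probability at most $8\eta$. By Markov's inequality, more than half of the indices fail with probability at most $16\eta$. Also, $\Lambda(A_*)\le L^{1-\alpha p}/(\eta W)$ except with probability $4\eta$. Since $20\eta<1$, some $x$ satisfies this last bound and has at least $L/2$ good indices.

Fix such an $x$ and average (2) over $x^1,\dots,x^T$. All terms are nonnegative, so we may keep only the good ones. After multiplying by $W$, we obtain
$$\frac L2\Big(\frac{c_1}{16D^p}-\frac{C_1L^{-\alpha p}}\eta\Big)\le\frac{L^{1-\alpha p}}\eta.$$
This says that $D^p\ge\eta c_1L^{\alpha p}/(16(C_1+2))$, contrary to the definition of $D$. The claim follows.

**Step 5: probability measures.** Fix a box $B$ with no separating kernel, and rescale $\mathbb G$ to total length one. For $a\in B$, let $\mu_a$ be the uniform measure on $V$ plus a fixed small multiple of $\xi_a$. By Lemma 2.1, for every small enough $\epsilon>0$ we can choose this multiple so that all $\mu_a$ lie in $\mathcal P(V)$ and
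$$\frac\epsilon2\|a-a'\|\le\mathcal S_p(\mu_a,\mu_{a'})\le\epsilon\|a-a'\|.$$
Let $r=\epsilon W^{1/p}$. If (1) failed with $D/2$ in place of $D_n$, then a positive multiple of $\rho(\mu_a,\mu_{a'})$ would be separating on $B$. So (1) holds with $D/2=cL^\alpha$.

For large $L$, we have $\log|V|\le\log T+N\log(2K)\le L^{3L}$. Choosing
$$L=\Big\lfloor\frac{\log\log n}{3\log\log\log n}\Big\rfloor$$
gives $|V|\le n$ and the stated value of $D_n$.

Finally, if $\mathcal S_p\le\rho^{1/s}\le\Delta\mathcal S_p$, then (1) gives $(D_nr)^s\le500(\Delta r)^s$. For a closed form $\Phi$, take $s=p$ and $\rho=\|\Phi(\mu)-\Phi(\nu)\|_p^p$, which is negative definite by (B4). ∎

### A.5. Proof for Theorem 3.2

Let $m\ge8$ be an integer. Take $\mathbb G=\mathbb G(2,m^2,m^\alpha)$, and write $\xi_d=\xi_{d,1}$. Here $\alpha p=p/2-1$.

Suppose that, after normalizing the length, $\Phi$ is a closed form with distortion $\Delta$. By (B6), $\Phi$ is differentiable at some point in the relative interior of $\mathcal P(V)$. By Lemma 2.1, a multiple of its derivative is a linear map $U:Y(\mathbb G)\to L^p$ with
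$$\|\xi\|\le\|U\xi\|_p\le2\Delta\|\xi\|.$$

Let $\beta_d$ be independent $\{0,1\}$-valued variables with mean $1/m$, independent of the signs. For real numbers $x_d$, (B2) and the inequality $(\sum_dx_d^2)^{p/2}\le\mathbb E|\sum_d\varepsilon_dx_d|^p$ give
$$\mathbb E\Big|\sum_d\beta_d\varepsilon_dx_d\Big|^p\le C\Big(\frac1m\sum_d|x_d|^p+m^{-p/2}\,\mathbb E\Big|\sum_d\varepsilon_dx_d\Big|^p\Big).$$
Apply this pointwise to the functions $U\xi_d$ and integrate. We get
$$\mathbb E\Big\|\sum_d\beta_d\varepsilon_d\xi_d\Big\|^p\le C\Delta^p\Big(\frac1m\sum_d\|\xi_d\|^p+m^{-p/2}\,\mathbb E\Big\|\sum_d\varepsilon_d\xi_d\Big\|^p\Big).$$

By Chebyshev's inequality, $\sum_d\beta_d\ge m/2$ with probability at least $\frac12$. By Lemma 3.3(b), the left side is therefore at least $cm$. By Lemma 3.3(a), $\|\xi_d\|^p\le Cm^{1-p/2}$ and $\|\sum_d\varepsilon_d\xi_d\|^p\le m^2$. So the right side is at most $C\Delta^pm^{2-p/2}$.

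It follows that $\Delta\ge cm^\alpha$. Since $|V|\le4^{m^2}$, we may take $m=\lfloor\sqrt{\log_4n}\rfloor$. ∎

### A.6. Proofs for Proposition 4.1 and Corollary 4.2

**Proposition 4.1.** The space $Y(\mathbb G)$ is the $\ell^p$-sum of the spaces of the blocks of $\mathbb G$. By (B7), we may therefore assume that $\mathbb G$ is built from single edges by binary series and parallel compositions, with terminals $s,t$. Call the intermediate graphs *pieces*, and orient all edges from $s$ towards $t$.

Let $h$ minimize $\mathcal E$ subject to $h(s)=0$ and $h(t)=1$. It also minimizes the energy on each piece, given the terminal values. In a series composition, its value at the middle node lies strictly between the terminal values. By induction, $\nabla h>0$ on every edge.

By the Euler–Lagrange equation, $J_e:=c_e\nabla h(e)^{q-1}$ is conserved at every node other than $s$ and $t$. Put $\pi(e):=J_e\nabla h(e)$ and $g_f:=\nabla f/\nabla h$. Then $\|g_f\|_{L^q(\pi)}^q=\mathcal E(f)$. Conservation shows that the $\pi$-average of $g_f$ over a piece with terminals $s',t'$ equals
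$$\frac{f(t')-f(s')}{h(t')-h(s')}.$$

The pieces form a binary filtration of $E$, with one Haar function for each composition. By the last formula, the Haar coefficient of $g_f$ vanishes at every parallel composition. There are $|V|-2$ series compositions, and the functions $g_f$ form a space of dimension $|V|-1$. So these functions are exactly the span of the constants and the series Haar functions.

By (B3), deleting the parallel Haar coefficients is a projection $\Pi$ onto this space, of norm at most $C$ on $L^q(\pi)$. For $\xi\in Y(\mathbb G)$, let $U\xi\in L^p(\pi)$ represent the functional $g\mapsto\xi(f)$, where $g_f=\Pi g$. Then $U$ is linear and $\|\xi\|\le\|U\xi\|_p\le C\|\xi\|$. By Lemma 2.1, $\Phi(\mu)=U(\mu-\delta_{z_0})$ is the required closed form. ∎

**Corollary 4.2.** If $K_4\notin\mathcal F$, apply Proposition 4.1. For $p<2$, the resulting metric is negative definite by (B4).

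If $K_4\in\mathcal F$, then $\mathcal F$ contains the graphs $H$ of §A.2, and hence all the graphs of Theorems 3.1 and 3.2. These theorems exclude closed forms of bounded distortion and, for $p<2$, uniformly equivalent negative definite metrics. ∎

### A.7. Proof for Proposition 4.3

By Lemma 2.1, a linear choice of flows gives a closed form with distortion $2\Delta$. So the case $p>2$ follows from Theorem 3.2.

For $p<2$, take $\mathbb G(2,N,\tau)$ with $\tau=N^{-\alpha/2}$, and write $\xi_d=\xi_{d,1}$. Split the flow assigned to $\xi$ into its parts on the main edges and on the bridges. This gives a decomposition $\xi=\xi'+\xi''$ that is linear in $\xi$. By Hölder's inequality,
$$|\xi'(f)|\le\Delta\|\xi\|\,\mathcal E_1(f)^{1/q},\qquad|\xi''(f)|\le\Delta\|\xi\|\,\mathcal E_2(f)^{1/q}.$$
Let $f_d$ be the function $f_b$ of §A.2 for the $d$-th unit vector $b$. By (5) and Lemma 3.3(a),
$$\begin{aligned}\frac N2=\sum_d\xi_d(f_d)&=\sum_d\xi_d'(f_d)+\mathbb E\Big[\Big(\sum_d\varepsilon_d\xi_d\Big)''\Big(\sum_d\varepsilon_df_d\Big)\Big]\\&\le C\Delta\big(N\tau+\tau^{-1}N^{1/2+1/q}\big)=2C\Delta N^{1-\alpha/2}.\end{aligned}$$
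Thus $\Delta\ge cN^{\alpha/2}$. Take $N=\lfloor\log_4n\rfloor$. ∎

### A.8. Proofs for Corollaries 4.4 and 4.5

**Corollary 4.4.** By (B8), a sketch gives a linear embedding $U$ of $Y(\mathbb G)$ into $\ell^{3/4}$ with distortion at most $Cb\Delta$. By (B4), $\rho=\|U(\mu-\nu)\|_{3/4}^{3/4}$ is negative definite. Apply Lemma 2.1 and Theorem 3.1 with $s=3/4$. ∎

**Corollary 4.5.** Let $\mathbb G$ be a graph from Theorem 3.1 or 3.2. By (B7), draw it with straight edges, of Euclidean lengths $\ell_e$. Rotate the drawing so that it has a unique lowest node $z$.

Let $B_v$ be the open disc of radius $r$ around the node $v$. Let $R_e$ be the open rectangle of width $\epsilon c_e\ell_e^{q-1}$ whose axis is the edge $e$, shortened by $r/2$ at each end. Choose $r$ small, and then $\epsilon$ small, so that:

- $r\le\ell_e/4$ for all $e$, and $\sum_e(r/\ell_e)^{q-1}\le1$;
- the discs have disjoint closures, and so do the rectangles;
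- $R_e$ meets only the discs at its two ends, and these contain its short sides.

Let $\Omega_{\mathbb G}$ be the union of the discs and rectangles.

*Extension.* Given $f:V\to\mathbb R$, let $\tilde f=f(v)$ on $B_v$. On $R_e$, let $\tilde f$ be the continuous function of the axial coordinate that is constant within distance $r$ of each endpoint of $e$ and affine in between. Then
$$\int_{\Omega_{\mathbb G}}|\nabla\tilde f|^q\le2^q\epsilon\,\mathcal E(f).\tag{12}$$

*Averaging.* Given $u\in W^{1,q}(\Omega_{\mathbb G})$, let $Pu(v)$ be its mean on $B_v$, so that $P\tilde f=f$. Let $u_I,u_{I'}$ be the means of its traces on the short sides $I\subset B_v$ and $I'$ of $R_e$. Hölder's inequality along the axis gives
$$\epsilon c_e|u_I-u_{I'}|^q\le\int_{R_e}|\nabla u|^q.$$
The trace and Poincaré inequalities on a disc give $\int_I|u-Pu(v)|^q\le Cr^{q-1}\int_{B_v}|\nabla u|^q$. Therefore
$$\epsilon c_e|u_I-Pu(v)|^q\le C(r/\ell_e)^{q-1}\int_{B_v}|\nabla u|^q.$$
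Summing over the edges, we obtain
$$\epsilon\,\mathcal E(Pu)\le C\int_{\Omega_{\mathbb G}}|\nabla u|^q.\tag{13}$$

*One domain.* A dilation preserves (12) and (13), with $\epsilon$ replaced in both by the same number $\epsilon_{\mathbb G}$. It multiplies $\|\tilde f\|_q/\|\nabla\tilde f\|_q$ by the dilation factor. After shrinking $\Omega_{\mathbb G}$ enough, we therefore have $\|\tilde f\|_q\le\|\nabla\tilde f\|_q$ for all $f$ with $f(z)=0$.

Do this for a sequence of graphs with $n\to\infty$. Place the shrunken domains side by side above a fixed open rectangle, within a bounded region. Join each disc $B_z$ to that rectangle by a thin vertical strip that stays away from the other discs and rectangles. Call the resulting domain $\Omega$.

If $f(z)=0$, then $\tilde f$ extends by zero to a function in $W^{1,q}(\Omega)$. By (12) and (13),
$$c\|\xi\|\le\epsilon_{\mathbb G}^{1/q}\,\|P^*\xi\|_{W^{1,q}(\Omega)^*}\le C\|\xi\|\qquad(\xi\in Y(\mathbb G)).$$
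If $W^{1,q}(\Omega)$ were isomorphic to a quotient of an $L^q$ space, its dual would embed into $L^p$. All our graphs would then have closed forms of bounded distortion, contrary to Theorem 3.1 or 3.2.

Finally, $P^*$ maps $\mathcal P(V)$ to mixtures of uniform distributions on discs. For $p<2$, suppose that a power of a negative definite kernel were equivalent to the Sobolev IPM on $\Omega$. Its pullbacks under $P^*$, suitably rescaled, would contradict Theorem 3.1. ∎

## Appendix B. Reviews

**(B1) Khintchine's inequality.** For $1\le s<\infty$, $\|\sum_d\varepsilon_da_d\|_{L^s}\le C_s\|a\|_2$.

**(B2) Rosenthal's inequality** (Rosenthal, 1970). For $p>2$ and independent mean-zero variables $X_d$,
$$\mathbb E\Big|\sum_dX_d\Big|^p\le C\Big(\sum_d\mathbb E|X_d|^p+\Big(\sum_d\mathbb EX_d^2\Big)^{p/2}\Big).$$

**(B3) Martingale transforms** (Burkholder, 1966). For $1<q<\infty$, multiplying the differences of a martingale by predictable factors in $[-1,1]$ increases its $L^q$ norm by at most a factor depending only on $q$.

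**(B4) Kernels** (Berg et al., 1984, Chapter 3). If $\rho$ is negative definite, then $\rho\ge0$, the kernel $e^{-t\rho}$ is positive definite for $t>0$, and $\rho^s$ is negative definite for $0<s\le1$. For $0<s\le2$, the function $\|x-y\|_s^s$ is negative definite on $L^s$.

**(B5) Herglotz–Bochner theorem.** A real positive definite function $\kappa$ on $\mathbb Z^d$ with $\kappa(0)=1$ has the form $\kappa(a)=\mathbb E\cos\langle a,x\rangle$, for a random $x\in[-\pi,\pi]^d$.

**(B6) Differentiation** (Benyamini and Lindenstrauss, 2000, Chapter 6). A Lipschitz map from an open subset of a finite-dimensional space into $L^p$, $1<p<\infty$, is differentiable almost everywhere.

**(B7) Graphs.** Every block of a graph with no $K_4$ minor is a two-terminal series-parallel graph (Duffin, 1965). Every simple planar graph has a plane drawing with straight edges (Fáry's theorem).

**(B8) Sketches** (Andoni et al., 2018). If a finite-dimensional normed space has a sketch with $b$ bits and approximation $\Delta$, then for $0<\epsilon<1/3$ it embeds linearly into $\ell^{1-\epsilon}$ with distortion $O(b\Delta/\epsilon)$.
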